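# The Exponent of Frequent Subgraph Mining in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Ramon showed that, for every fixed $k$, the frequent connected subgraphs of a database of graphs of treewidth at most $k$ can be listed in incremental polynomial time. We ask what the degree of this polynomial is. Let $n$ be the size of the database and $N$ the number of frequent patterns. We show that, for fixed $k$, the frequent connected patterns can be listed in time $(n+N)^{k/2+O(1)}$, and those with at most $c$ components in time $(n+N)^{k/(2c)+O(1)}$, where $O(1)$ is an absolute constant. Under the Strong Exponential Time Hypothesis, no exponent below $(k-2)/(2c)$ is possible for any $k\ge4$, even for two unlabeled planar transaction graphs. If $c\ge k$, or if the number of components is unrestricted, the problem is *fixed-parameter tractable*: it can be solved in time $k^{O(k)}(n+N)^{O(1)}$. The algorithm rests on a structure theorem for graphs with few non-isomorphic subgraphs.

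## 1 Introduction

In the *frequent connected subgraph mining (FCSM) problem* we are given a database of labeled *transaction graphs* and a threshold $t$. The task is to list, up to isomorphism, the connected graphs occurring as a subgraph in at least $t$ transactions. Running times are measured in the input size $n$ and the number $N$ of frequent patterns. Unless P = NP, no algorithm for arbitrary transactions is polynomial in $n+N$ [11]. Horváth and Ramon [12] proved that the problem can be solved in incremental polynomial time if the transactions have treewidth at most a constant $k$. This holds although subgraph isomorphism is NP-complete on graphs of bounded treewidth [16].

The degree of their polynomial grows with $k$. For a candidate pattern $H$, their analysis counts $O(|V(H)|^{k+1})$ new table entries at each node of a tree-decomposition. This suggests a question which, to our knowledge, has not been considered: *what is the true degree, and which feature of the problem makes it grow?* The parameterized complexity of subgraph isomorphism has been charted in detail [15], but this does not answer the question. A hard matching instance says nothing about mining if it produces a huge number of frequent patterns.

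In this paper we determine the degree up to an additive constant, assuming the Strong Exponential Time Hypothesis (SETH). It is $k/2+O(1)$. Its growth is caused by the requirement that patterns be *connected*, a restriction usually imposed to make matching easier. For patterns with at most $c$ components the degree is $k/(2c)+O(1)$, and for $c\ge k$ it is bounded by an absolute constant.

More precisely, suppose that tree-decompositions of width at most $k$ are given, and let $\ell$ be the number of vertices of a longest frequent path. We list the frequent patterns with at most $c$ components in time

$$k^{O(k)}\cdot\min\{\ell,\;(N+1)^{1/(2c)}\}^{k}\cdot(n+N)^{O(1)},$$

and the bound holds incrementally. Under SETH, the whole trade-off between $\ell$ and $N$ in this formula is optimal up to a factor of constant degree. Under the Exponential Time Hypothesis (ETH), $k^{O(k)}$ cannot be replaced by $k^{o(k)}$. The upper bound also reaches beyond bounded treewidth. Unrestricted patterns can be mined in incremental polynomial time up to treewidth $O(\log n/\log\log n)$, and FCSM on planar graphs is fixed-parameter tractable in $\ell$.

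As in [12], we use the fact that levelwise search has listed all proper subpatterns of a candidate before it tests the candidate. In [12] this fact allows table entries to be reused. We use it to learn what the candidate looks like. We prove that a connected graph with $s$ non-isomorphic connected subgraphs consists of $(\log s)^{O(1)}$ special vertices, as many paths between them, and small attached pieces of as many types. Moreover, all but $\sqrt s\,(\log s)^{O(1)}$ vertices of the paths lie on a constant number of periodic stretches. On such a stretch, dynamic programming need only know positions modulo the period. This square root is the source of the exponent $k/2$.

Several ingredients have precedents. Our dynamic program extends those of Matoušek and Thomas [16] and Hajiaghayi and Nishimura [10]. Identifying partial solutions that differ by isomorphic components is an idea of Bodlaender, Nederlof, and van der Zanden [5], and Nederlof [18] bounds the time for planar pattern matching through the number of non-isomorphic separations of the pattern. That few substructures force a simple structure is a known theme for hereditary graph classes [3] and for words [17]. Our lower bounds use databases of two graphs, like the usual reduction from the Hamiltonian path problem (see [20]).

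Section 2 fixes the notation. Section 3 defines the mining problem and gives a levelwise algorithm. Section 4 proves the structure theorem and the upper bound, and Section 5 the lower bounds. Section 6 concludes with open problems.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple, and undirected, with labels on vertices and edges. Subgraphs need not be induced, and isomorphisms preserve labels. We write $H\le G$ if $H$ is isomorphic to a subgraph of $G$. The *size* of $H$ is $|V(H)|+|E(H)|$, and $\ell(H)$ is the number of vertices of a longest path in $H$. A *branch vertex* is a vertex of degree at least 3.

**Types and Marked Graphs.** Let $S\subseteq V(H)$ and let $C$ be a component of $H-S$. Extend the label of each vertex of $C$ by the list of its neighbors in $S$ and the labels of the edges to them. The isomorphism class of the resulting graph is the *type* of $C$. Two components of equal type can be exchanged by an automorphism of $H$ fixing all other vertices. Types of components with at most $r$ vertices can be compared in time $2^{O(r)}$ times a polynomial in the size of $H$. For this we renumber the labels, encode them by gadgets, and apply the quasipolynomial isomorphism test of Babai [2].

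A *marked graph* is a graph with a tuple of not necessarily distinct vertices, which isomorphisms must preserve entry by entry. Suppose that $F$ and $F'$ are marked by the same tuple, with set of entries $S$. If they are isomorphic as marked graphs, then the components of $F-S$ and $F'-S$ have the same multiset of types.

**Words.** The *word* of a path $v_0v_1\dots v_L$ is $w_1\dots w_L$, where the letter $w_i$ consists of the labels of $v_{i-1}v_i$ and $v_i$. A *factor* is a contiguous subword. A word has *period* $\pi$ if $w_i=w_{i+\pi}$ whenever both letters exist. By the theorem of Fine and Wilf [9], a word of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$.

**Treewidth.** For tree-decompositions, ETH, and SETH we refer to [6]. A tree-decomposition can be made *nice* in polynomial time without increasing its width. The tree is then rooted, the bags $X_z$ of the root and the leaves are empty, and every non-leaf node is of one of three kinds. An *introduce* node adds one vertex to the bag of its only child, a *forget* node removes one, and a *join* node has the same bag as both of its children. We denote by $G_z$ the graph induced by the bags of $z$ and its descendants, *without* the edges having both ends in $X_z$.

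For a graph of treewidth $k$, a decomposition of width $k$ can be found in linear time if $k$ is fixed [4]. One of width at most $2k+1$ can be found in time $2^{O(k)}|V(G)|$ [14].

Throughout, $k\ge2$. In Sections 3 and 4, the constants hidden by $O(\cdot)$ are absolute.

## 3 Mining Frequent Subgraphs with at Most $c$ Components

Let $c\in\{1,2,\dots,\infty\}$. A *$c$-pattern* is a graph with at most $c$ components. We write $s_c(H)$ for the number of non-isomorphic $c$-patterns $F\le H$, including the empty graph. For $c=\infty$ we read $1/c$ as $0$.

> THE $c$-FSM PROBLEM: *Given* a database $DB$ of graphs and an integer $t>0$, *list* up to isomorphism the nonempty $c$-patterns $H$ such that $H\le G$ for at least $t$ graphs $G$ in $DB$.

Thus 1-FSM is the FCSM problem. We denote the input size by $n$ and the number of frequent nonempty $c$-patterns by $N$. We let $\ell$ be the largest number of vertices of a frequent path, with $\ell=1$ if $N=0$. An algorithm runs in *incremental polynomial time* if, having printed $i$ patterns, it prints the next one or stops within time polynomial in $n+i$.

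### 3.1 A Levelwise Algorithm

For a $c$-pattern $P$, let $\rho(P)$ be the set of $c$-patterns obtained by adding an isolated vertex, a pendant vertex with its edge, or an edge between two old vertices. New labels are taken from $DB$. Let $\rho^{-1}(H)$ be the set of $c$-patterns $P$ with $H\in\rho(P)$. In Algorithm 1, membership in $\mathcal L$ is meant up to isomorphism. Following [12], we call a graph passing the test in line 4 a *strong candidate*.

**Algorithm 1.** LEVELWISE $c$-FSM

```
1: L := {empty graph}
2: for j := 1 to n do
3:   forall P in L of size < j, and all H in ρ(P) of size j do
4:     if H is not in L and ρ⁻¹(H) ⊆ L then
5:       if H ≤ G for at least t graphs G in DB then
6:         print H and add it to L
```

**Lemma 1.** *Algorithm 1 solves the $c$-FSM problem. When $i$ patterns have been printed, every graph $H$ that is in $\mathcal L$ or is the current strong candidate satisfies $s_c(H)\le i+2$ and $\ell(H)\le\ell+1$.*

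*Proof.* Let $F$ be a proper subgraph of $H$, both being $c$-patterns. We grow $F$ into $H$ as follows. If some missing edge has an end in the current graph, we add it, with its other end if necessary. Otherwise the current graph is a union of components of $H$, and we add a vertex of another component. All intermediate graphs are $c$-patterns. Hence $F$ is a subgraph of a member of $\rho^{-1}(H)$. In particular, $\rho^{-1}(H)\ne\emptyset$ for nonempty $H$.

By induction, round $j$ prints exactly the frequent $c$-patterns of size $j$, once each. For $H$ as in the statement, every $c$-pattern that is a proper subgraph of $H$ is empty or frequent, and has smaller size. It is therefore in $\mathcal L$, which has $i+1$ members. Both bounds follow. □

It remains to decide $H\le G$ quickly when an upper bound on $s_c(H)$ is known.

## 4 Mining Frequent Subgraphs in Graphs of Treewidth $k$

In Sections 4.1–4.3, $H$ is a nonempty $c$-pattern, $s\ge s_c(H)$ is an integer, and

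$$r=2\lceil\log_2s\rceil+2 .$$

Deleting leaves and isolated vertices from a spanning forest one at a time shows that $|V(H)|<s$. Consequently $H$ contains fewer than $s^2<2^{r-1}$ non-isomorphic rooted trees. Sections 4.1 and 4.2 make no assumption on treewidth.

### 4.1 Graphs with Few Subgraphs

In a rooted tree, a *leaf* is a non-root vertex without children. A vertex is *heavy* if it has at least $r$ descendants, itself included.

**Lemma 2.** *Let $T$ be a rooted tree that is a subgraph of $H$.*

- *(i) The leaves of $T$ lie at fewer than $r$ distinct depths.*
- *(ii) At each depth, $T$ has fewer than $r$ heavy vertices.*
- *(iii) Fewer than $r$ components of $H$ have at least $r$ vertices.*

*Proof.* (i) Given $r$ leaves at distinct depths, delete any subset of them. The $2^r$ resulting rooted trees are distinguished by their numbers of vertices at each depth, a contradiction.

(ii) Given $r$ heavy vertices at one depth, keep only their paths to the root and their subtrees. Prune these subtrees to have $x_1\le\dots\le x_r$ vertices, where $x_j\in\{1,\dots,r\}$. The rooted tree determines the $x_j$. This gives $\binom{2r-1}{r}\ge2^{r-1}$ non-isomorphic rooted trees, a contradiction.

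(iii) Prune spanning trees of $r$ such components in the same way. This gives $2^{r-1}>s$ non-isomorphic subgraphs with no more components than $H$. □

**Lemma 3.** *Every path $P$ in $H$ contains $O(r^4)$ branch vertices of $H$.*

*Proof.* Suppose that a vertex $v$ has $d$ neighbors on $P$. The graph $P-v$ consists of at most two paths, so it contains at least $d/r-2$ disjoint subpaths with $r$ neighbors of $v$ each. Join each subpath to the root $v$ by one edge. Lemma 2(ii) gives $d/r-2<r$, and so $d<2r^2$.

Let $M$ be a maximal matching among the edges outside $P$ that have an end on $P$. Every branch vertex on $P$ is covered by $M$ or adjacent to a covered vertex. Hence there are at most $2|M|(1+2r^2)$ of them, and it suffices to show that $|M|<r+r^2$. We root all trees below at the first vertex of $P$.

The edges of $M$ with exactly one end on $P$ attach leaves to $P$ at distinct depths. By Lemma 2(i), there are fewer than $r$ of them. The other edges of $M$ are chords, and each spans an interval of $P$.

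Consider chords with pairwise disjoint intervals. Shortcut $P$ along them, and keep the successor on $P$ of each left end as a pendant vertex. These leaves have distinct depths, so there are fewer than $r$ such chords.

Next consider chords with pairwise intersecting intervals. Their ends are distinct, so all left ends precede all right ends. Take $P$ up to the last left end and add the chords. The right ends are leaves of distinct depths, so again there are fewer than $r$ chords.

Since interval graphs are perfect, $M$ has fewer than $r^2$ chords. □

**Theorem 1.** *Given $H$ and $s$, one can find in polynomial time sets $J\subseteq Y\subseteq V(H)$ with the following properties.*

- *(i) $|J|=O(r^7)$.*
- *(ii) The vertices of $Y\setminus J$ have degree 2 in $H$ and induce at most $|J|$ paths.*
- *(iii) Every component of $H-Y$ has fewer than $r$ vertices, and all its neighbors are in $J$.*
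- *(iv) The components of $H-Y$ have $O(r^8)$ types.*

*Proof.* Take a depth-first search forest of $H$, and let $Y$ be its set of heavy vertices. Then $Y$ is closed under taking ancestors. Call a vertex of $Y$ a *tip* if it has no child in $Y$. Let $J$ consist of the roots, tips, and branch vertices in $Y$.

By Lemma 2(iii), $Y$ meets fewer than $r$ trees of the forest. Restrict one of these trees to $Y$, and give each tip one of its children back. By Lemma 2(i), the tips of this tree lie at fewer than $r$ depths. By Lemma 2(ii), applied to the unrestricted tree, there are fewer than $r$ tips at each depth. Thus $Y$ is covered by fewer than $r^3$ paths from a root to a tip, and Lemma 3 gives (i).

A vertex of $Y\setminus J$ has a parent and a child in $Y$, and no other neighbor. Hence $Y\setminus J$ induces descending paths of the forest, and these are followed by distinct vertices of $J$. This gives (ii).

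Every edge of $H$ joins a vertex to one of its ancestors. The components of $H-Y$ are therefore spanned by subtrees of non-heavy vertices, which gives (iii).

For (iv), suppose that there are $\tau$ types, and fix one component of each type. Together with $Y$, any subset of these components induces a $c$-pattern, because its part in each component of $H$ is connected or empty. Mark these $2^\tau$ graphs by $J$. They are pairwise non-isomorphic, as deleting $J$ leaves different multisets of types. Hence $2^\tau\le s\cdot s^{|J|}$, and $\tau=O(r^8)$. □

Fix an order of the components of $H-Y$. For $p\ge1$, let $Z_p$ be the vertex set of the first $p$ components of each type, or of all of them if there are fewer. By Theorem 1, there is an absolute integer constant $\alpha\ge1$ with $|J|+|Z_p|\le\alpha pr^9$. Put

$$M_p=s\,(\alpha pr^9)^p .$$

**Lemma 4.** *(i) Every set of at most $p$ vertices is mapped into $Y\cup Z_p$ by an automorphism of $H$ fixing $Y$ pointwise.*

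*(ii) For each $p'\le p$, there are at most $M_p$ non-isomorphic marked graphs $(F;u_1,\dots,u_{p'})$ such that $F\le H$ is a $c$-pattern and all $u_j$ are branch vertices of $F$.*

*Proof.* For (i), permute the components of each type. For (ii), there are at most $s$ choices of $F$. Since $s_c(F)\le s$, Theorem 1 and part (i) apply to $F$. An automorphism of $F$ thus moves the marked vertices into its set $Y\cup Z_p$. Being branch vertices, they land in $J\cup Z_p$. □

The next lemma controls the branching at join nodes. For $S\subseteq V(H)$, call a component of $H-S$ *small* if it has fewer than $r$ vertices, and *large* otherwise. Partition the components into *groups*: small components are grouped by type, and each large component forms a group by itself. If the groups have $m_1,m_2,\dots$ members, put $\mu(S)=\prod_j(m_j+1)$.

**Lemma 5.** *If $|S|\le p$, then $\mu(S)\le16^pM_p^2$.*

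*Proof.* Select at most $p$ components of $H-S$ so that any two vertices of $S$ connected in $H$ are connected through $S$ and the selected components. For each $v\in S$, also select three components adjacent to $v$, or all of them if there are fewer. Let $F_0$ be induced by $S$ and the selected components, and call the other components *free*. Removing one component from its group decreases the product by a factor of at most 2. It therefore suffices to bound the product over the small free components, and that over the large ones, by $M_p$ each.

Let $S'$ be the set of vertices of $S$ adjacent to a free component. They are branch vertices of $F_0$. Adding any set of small free components to $F_0$ gives a $c$-pattern. When marked by $S'$, this graph determines how many components of each type were added. By Lemma 4(ii), the first product is at most $M_p$.

Suppose that there are $e$ large free components, so that the second product is $2^e$. Assign each of them to a neighbor in $S'$, if it has one. Form one batch for each vertex of $S'$, and one batch of the unassigned components. By Lemma 2(ii) and (iii), every batch has fewer than $r$ members.

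Shrink the $j$th member of each batch to a tree with $j$ vertices, joined by a single edge to its assigned vertex if there is one. These $e$ trees have pairwise different types. Adding any subset of them to $F_0$ and marking $S'$ gives $2^e$ non-isomorphic marked $c$-patterns. Hence $2^e\le M_p$. □

### 4.2 Periodicity of Long Paths

By Theorem 1 and Lemma 4, up to symmetry the only numerous vertices of $H$ are those on the paths induced by $Y\setminus J$. We now study these paths.

**Lemma 6.** *For every positive integer $d\le c$, we have $\ell(H)\le d^2s^{1/d}$.*

*Proof.* A longest path contains $d$ disjoint subpaths with $x=\lfloor\ell(H)/d\rfloor$ vertices each. Shorten each of them to between $0$ and $x$ vertices. This gives at least $(x+1)^d/d!\ge(\ell(H)/d^2)^d$ non-isomorphic $c$-patterns. □

For the rest of this subsection let $c$ be finite, and put

$$\Delta=\lfloor4\alpha c^2r^9s^{1/(2c)}\rfloor+1 .$$

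A *thread* is a component of the subgraph induced by the vertices of degree at most 2 in $H$. A thread or a path is *long* if it has at least $2\Delta$ vertices.

**Lemma 7.** *$H$ has fewer than $3c$ long threads.*

*Proof.* Delete the long threads, and call the remaining components *bodies*. An edge leaving a long thread joins an end of the thread to a branch vertex in a body. This edge, followed by the first $\Delta$ vertices of the thread, is a *leg* of the body. Distinct legs are disjoint outside the bodies.

We claim that any $c$ or fewer bodies have fewer than $2c$ legs in total. Otherwise take these bodies and choose $2c$ of their legs. Truncate the chosen legs to arbitrary lengths in $\{1,\dots,\Delta\}$, and all their other legs to length 1. The result is a $c$-pattern in which the vertices of the bodies keep their degrees. Mark the $2c$ branch vertices at which the chosen legs start.

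Deleting the marked vertices leaves the chosen legs, together with components that do not depend on the lengths. So the marked graph determines the multiset of lengths. The number of non-isomorphic marked graphs is thus at least

$$\Delta^{2c}/(2c)!\;\ge\;(\Delta/2c)^{2c}\;>\;M_{2c},$$

contradicting Lemma 4(ii). This proves the claim.

It follows that fewer than $c$ bodies have two or more legs, and that fewer than $2c$ long threads are adjacent to such bodies. Any other long thread is adjacent only to bodies with one leg, and so is the only long thread in its component of $H$. There are at most $c$ of these. □

A *run* is a path with at least two edges whose vertices lie in $Y\setminus J$, together with a period of its word not exceeding its length.

**Lemma 8.** *One can find, in time polynomial in $s+c$, at most $9c$ vertex-disjoint runs with periods less than $\Delta$, such that all but $O((r^7+c)\Delta)$ vertices of $Y$ are inner vertices of these runs.*

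*Proof.* Each long path induced by $Y\setminus J$ lies in a long thread. In the search forest, the parent of its top vertex is a branch vertex or a root. If the parent is a branch vertex, then the top vertex is an end of the thread; by Lemma 7 this accounts for at most $6c$ paths. The roots of degree at most 2 account for at most $2c$. Hence $Y\setminus J$ induces at most $8c$ long paths.

Orient these paths. A *window* is a subpath of one of them with $6\Delta$ edges. It is *rich* if its word has at least $\Delta^2$ distinct nonempty factors. A path has only two directions, so a rich window has at least $\Delta^2/2$ non-isomorphic subpaths. If there were $c$ disjoint rich windows, we would get $s_c(H)\ge(\Delta^2/2)^c/c!>s$.

Delete a maximal family of disjoint rich windows. What remains of the long paths is at most $9c$ *stretches*, none containing a rich window.

Let $w_1\dots w_{6\Delta}$ be the word of a window that is not rich. Consider the $\Delta^2$ factors with start in $\{1,\dots,\Delta\}$ and length in $\{4\Delta+1,\dots,5\Delta\}$. Two of them are equal. They have the same length and different starts $i<i'$. Hence $w_{\Delta+1}\dots w_{4\Delta}$ has period $i'-i<\Delta$.

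Discard the stretches with fewer than $6\Delta$ edges. From every other stretch remove the first $\Delta$ and the last $2\Delta$ vertices. In the word of what is left, every factor of length $3\Delta$ has least period less than $\Delta$.

Two consecutive such factors overlap in $3\Delta-1$ letters. By the theorem of Fine and Wilf, the greatest common divisor of their least periods is a period of the overlap. The overlap contains a full period of each factor, so this divisor is a period of both factors. Thus all these factors have the same least period, and it is a period of the whole word. We take the trimmed stretches as runs.

The vertices of $Y$ that are not inner vertices of runs lie in $J$, on at most $|J|$ paths that are not long, in fewer than $c$ windows, or among at most $6\Delta$ vertices per stretch. □

### 4.3 Subgraph Isomorphism for Patterns with Few Subgraphs

Let $G$ be a graph with a nice tree-decomposition of width at most $k$. Fix $q\ge0$ vertex-disjoint runs of $H$, and let $H^-$ be $H$ without their inner vertices. Run $j$ leads from $a_j$ to $b_j$, has $L_j$ edges, and has period $\pi_j$. For an integer $f$, let $w_j(f)$ be the letter of its word at the positions congruent to $f$ modulo $\pi_j$.

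We embed $H^-$ as in [10,16], and we assemble each run from pieces. For these pieces we record only the ends, their positions modulo $\pi_j$, and the total length.

**States.** A *state* at a node $z$ is a tuple $(\theta,U,A,\mathbf l)$ of the following form.

- The map $\theta$ gives a *role* to some vertices of $X_z$. A role is either a vertex of $H^-$, used at most once, or a pair $(j,f)$ with $f\in\mathbb Z_{\pi_j}$. Let $S$ be the set of vertices of $H^-$ used as roles. We identify each of them with its bag vertex.
- The set $U$ is the vertex set of a union of components of $H^--S$.
- The *ports* of run $j$ are the bag vertices with a role $(j,f)$, and those of $a_j,b_j$ that lie in $S\cup U$. Their *phases* are $f$, $0$, and $L_j$, respectively. The set $A$ consists of arcs between distinct ports of the same run, with all in- and out-degrees at most 1.
- The vector $\mathbf l=(l_1,\dots,l_q)$ consists of integers $0\le l_j\le L_j$.

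The state is *realizable* if the following objects exist.

- **(R1)** An injection $\varphi:S\cup U\to V(G_z)$ sending each vertex of $S$ to its bag vertex, and $U$ outside $X_z$. It preserves the labels of the vertices of $U$. It maps every edge of $H^-$ with an end in $U$ to an edge with the same label.
- **(R2)** For every arc of run $j$, from a port of phase $f$ to a port of phase $f'$, a path in $G_z$ between the corresponding vertices. Its word is $w_j(f+1)\dots w_j(f+e)$ for some $e$ with $f+e\equiv f'\pmod{\pi_j}$. Its inner vertices lie outside $X_z\cup\varphi(U)$ and on none of the other paths. The lengths of the paths for run $j$ sum to $l_j$.

By definition, $H\le G$ if and only if the root state with $U=V(H^-)$, $A=\{(a_j,b_j):1\le j\le q\}$, and $\mathbf l=(L_1,\dots,L_q)$ is realizable.

**Lemma 9.** *A state $\xi=(\theta,U,A,\mathbf l)$ at $z$ is realizable if and only if the condition for the kind of $z$ holds.*

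- ***Leaf:*** *$U=A=\emptyset$ and $\mathbf l=0$.*
- ***Introduce $x$:*** *No arc is incident with $x$; the role of $x$, if it is a vertex, has no neighbor in $U$; and $\xi$ with $x$ erased is realizable at the child.*
- ***Join:*** *There are realizable states $(\theta,U_i,A_i,\mathbf l_i)$ at the two children, with $U=U_1\sqcup U_2$, $A=A_1\sqcup A_2$, and $\mathbf l=\mathbf l_1+\mathbf l_2$.*
- ***Forget $x$:*** *Either $\xi$ is realizable at the child with $x$ having no role, or $\xi$ arises from a realizable state at the child by the following steps, after which $x$ is erased.*
  1. *If $x$ is a port of run $j$, add at most two arcs between $x$ and ports in $X_z$, keeping in- and out-degrees at most 1. For each added arc, $G$ must have an edge between its ends that satisfies the word condition of (R2) with $e=1$. Increase $l_j$ by the number of added arcs.*
  2. *If the role of $x$ is a vertex $v$, require that $x$ has the label of $v$, and that every edge of $H^-$ from $v$ to $S$ corresponds to an edge of $G$ with the same label. Move $v$ from $S$ to $U$.*
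  3. *If the role of $x$ is a pair, require arcs $(y,x)$ and $(x,y')$ with $y\ne y'$. Replace them by $(y,y')$.*

*Proof.* At a leaf, $G_z$ is empty. At an introduce node, $x$ is isolated in $G_z$. These two cases follow.

At a join node with children $z_1,z_2$, the graphs $G_{z_1}-X_z$ and $G_{z_2}-X_z$ are disjoint, and no edge joins them. So the image of each component of $H^-[U]$ lies on one side. Each path from (R2) also lies on one side, because its vertices outside $X_z$ form a nonempty connected set. A realization therefore splits as stated. Conversely, the union of realizations at the children realizes $\xi$.

At a forget node with child $z'$, the graph $G_z$ is $G_{z'}$ together with the edges from $x$ to $X_z$. Each step turns a realization into a realization, by adding such edges or by concatenating two paths at $x$.

Conversely, take a realization of $\xi$. If it avoids $x$, then it is a realization at $z'$. If $x=\varphi(v)$, give $x$ the role $v$ and remove $v$ from $U$. If $x$ is an inner vertex of a path for run $j$, split the path at $x$ and give $x$ the role $(j,f)$, where $f$ is the phase reached there. Finally, remove the paths that consist of a single edge between $x$ and $X_z$. No other path uses such an edge, since bag vertices occur only as ends of paths. We obtain a realizable state at $z'$ from which the three steps produce $\xi$. □

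**Theorem 2.** *Given a nonempty $c$-pattern $H$, an integer $s\ge s_c(H)$, and a graph $G$ with a tree-decomposition of width at most $k$, one can decide whether $H\le G$, and if so find an embedding, in time*

$$k^{O(k)}\cdot\min\{\ell(H),\,s^{1/(2c)}\}^k\cdot(n+s)^{O(1)},$$

*where $n$ is the size of the input.*

*Proof.* We use either no runs or, only if $c<k$, the runs of Lemma 8. In both cases $q\le9k$. When there are runs, Lemma 6 gives

$$\prod_j(L_j+1)\le\ell(H)^{9c}\le k^{18k}s^9 .$$

Let $D$ be the maximum of 1, the periods, and $|Y\cap V(H^-)|$. Put $p=k+1$. Since $r^k\le k!\exp(r)$, we have

$$(kr)^{O(k)}\le k^{O(k)}s^{O(1)}. \tag{1}$$

An automorphism of $H$ fixing all run vertices acts on states and preserves realizability. We use such automorphisms to bring each state into a *normal form*. First move $S$ into $Y\cup Z_p$ by Lemma 4(i). At most $2q$ components of $H^--S$ contain an end of a run. The others are components of $H-S$; group them as in Lemma 5, and order each group by least vertex. Then permute each group so that $U$ contains an initial segment of it. Only types of components with fewer than $r$ vertices are compared, so this takes time $(n+s)^{O(1)}$.

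In a normal state, each bag vertex has at most $1+D+|Z_p|+qD$ options for its role. Hence there are at most $D^{k+1}(kr)^{O(k)}$ choices of $\theta$. For each of them there are

- at most $4^q\mu(S)$ choices of $U$,
- at most $(p+2q+1)^{p+2q}$ choices of $A$, and
- at most $k^{18k}s^9$ choices of $\mathbf l$.

By Lemma 5 and (1), each node has at most $D^{k+1}k^{O(k)}s^{O(1)}$ normal states.

We evaluate the normal states bottom-up by Lemma 9, normalizing every child state before looking it up. At introduce and forget nodes, each state refers to polynomially many child states. At a join node, it suffices to try one set $U_1$ for each choice of the components containing run ends and of the number of components from each group. Indeed, two sets with the same choices differ by an automorphism fixing the state. So at most $4^q\mu(S)\cdot2^{p+2q}\cdot k^{18k}s^9$ splits are tried.

The total time is $D^{k+1}k^{O(k)}(n+s)^{O(1)}$. An embedding is recovered by tracing the computation back and applying the automorphisms used. As $D\le s$, the exponent $k+1$ can be replaced by $k$.

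It remains to bound $D$. Without runs, Theorem 1 gives $D=O(r^7\ell(H))$. If $c\ge k$, then $\ell(H)^k\le k^{2k}s$ by Lemma 6, and the time is $k^{O(k)}(n+s)^{O(1)}$. If $c<k$, the runs of Lemma 8 give $D\le(kr)^{O(1)}s^{1/(2c)}$. We take whichever of the two options has the smaller $D$, and apply (1). □

### 4.4 The Mining Algorithm

We now insert Theorem 2 into Algorithm 1 and obtain our main result.

**Theorem 3.** *Let $c\in\{1,2,\dots,\infty\}$, and let the transaction graphs be given with tree-decompositions of width at most $k$. The $c$-FSM problem can be solved so that, for $0\le i\le N$, the total time until the $(i+1)$st output, or until termination if $i=N$, is at most*

$$k^{O(k)}\cdot\min\{\ell,\,(i+1)^{1/(2c)}\}^k\cdot(n+i)^{O(1)} .$$

*Proof.* In line 5 we apply Theorem 2 with $s=|\mathcal L|+1$, as Lemma 1 permits. A frequent pattern inherits a tree-decomposition of width at most $k$ from an embedding into a transaction, and we store this decomposition with it. Adding one vertex to all bags gives a decomposition of width at most $k+1$ for each $H\in\rho(P)$, and hence for each member of $\rho^{-1}(H)$.

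In line 4 we must test whether such a graph $F$ is isomorphic to some $P'\in\mathcal L$. This holds exactly if the sizes are equal and $P'\le F$. Theorem 2 decides the latter, with $P'$ as the pattern.

Up to the moment in question there are $(n+i)^{O(1)}$ calls. Each has $s\le i+2$, width at most $k+1$, and a pattern with no path on more than $\ell+1$ vertices. The bound follows. □

Computing the decompositions by [4] and by [14], respectively, gives two corollaries.

**Corollary 1.** *There is an absolute constant $C$ such that, for all fixed $k$ and $c$, the $c$-FSM problem for transactions of treewidth at most $k$ can be solved in time at most a constant times $(n+N)^{k/(2c)+C}$.*

**Corollary 2.** *If $c\ge k$, the $c$-FSM problem for transactions of treewidth at most $k$ can be solved in time $k^{O(k)}(n+N)^{O(1)}$. For $c=\infty$ and treewidth $O(\log n/\log\log n)$, it can be solved in incremental polynomial time.*

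The locality argument used by Eppstein [7] removes the treewidth assumption for planar graphs.

**Corollary 3.** *The FCSM problem for planar transaction graphs can be solved in time $(\ell+1)^{O(\ell)}(n+N)^{O(1)}$.*

*Proof.* A strong candidate $H$ has diameter $\delta\le\ell$, so every copy of $H$ in $G$ lies in a ball of radius $\delta$. A planar graph of radius $\delta$ has treewidth at most $3\delta+1$ [19]. In line 5 we test $H$ against each of the $|V(G)|$ balls, decomposed by [14]. The proof of Theorem 3 then applies with $k=O(\ell)$. □

## 5 Lower Bounds

In SUBSET SUM we are given $m$ positive integers not exceeding a target $T$, and we ask whether some of them sum to $T$. Let $\gamma$ be the infimum of all $\gamma'>0$ for which this can be decided in time $T^{\gamma'}m^{O(1)}$. Dynamic programming gives $\gamma\le1$.

Abboud, Bringmann, Hermelin, and Shabtay [1] proved that, under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that time $O(T^{1-\varepsilon}2^{\delta m})$ is impossible. Hence SETH implies $\gamma=1$. Furthermore, ETH implies $\gamma>0$. This follows from the sparsification lemma [13], since the textbook reduction turns a 3-CNF formula with $x$ variables and clauses into an instance with $m=O(x)$ and $T=2^{O(x)}$.

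**Theorem 4.** *Fix $k\ge4$, a finite $c$, and reals $a\ge0$ and $b\ge1$. Suppose that $c$-FSM can be solved in time $O(\ell^a(n+N)^b)$ for threshold 2 and databases of two unlabeled planar graphs of treewidth at most $k$. Then*

$$a+2cb\ge\gamma(k-2).$$

*Proof.* Let $d=k-2$. In this proof, hidden constants may depend on $k,c,a,b$.

**Splitting into Digits.** Let $g_1,\dots,g_m,T$ be an instance of SUBSET SUM, and put $B=\lfloor T^{1/d}\rfloor+1$. Write $g_j=\sum_{h=1}^dg_{j,h}B^{h-1}$ with $0\le g_{j,h}<B$, and put $g_{j,0}=0$.

Consider the integer vectors $\sigma$ with $0\le\sigma_h<mB$ and $\sum_h\sigma_hB^{h-1}=T$. There are at most $m^d$ of them, and they are easily listed, because each coordinate is determined modulo $B$ by the previous ones. The instance is positive if and only if, for one of these vectors, there is a set $I\subseteq\{1,\dots,m\}$ with

$$\sum_{j\in I}g_{j,h}=\sigma_h\qquad(h=1,\dots,d). \tag{2}$$

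For each $\sigma$ we construct graphs $G$ and $H$ such that $H\le G$ if and only if (2) has a solution.

**The Graph $G$.** There are $3m+2$ *layers*, in the order

$$x_0,\;y_0,\;u_1,\;x_1,\;y_1,\;\dots,\;u_m,\;x_m,\;y_m .$$

Each layer has one vertex at each *position* $h\in\mathbb Z_{d+1}$. Consecutive layers are joined by internally disjoint paths, called *links*:

- from $x_{j,h}$ to $y_{j,h}$, of length 1 if $h=0$ and of length 2 otherwise;
- from $y_{j-1,h}$ to $u_{j,h}$, of length 1, and to $u_{j,h+1}$, of length $1+g_{j,h}$;
- from each of $u_{j,h}$ and $u_{j,h+1}$ to $x_{j,h}$, of length 1.

The vertices of the first and last layers are the *terminals*. For $0\le h<d$, add the *connector* edge $y_{m,h}y_{m,h+1}$ if $h$ is even, and $x_{0,h}x_{0,h+1}$ if $h$ is odd. Finally, attach pendant vertices to the terminals so that these get the distinct degrees $5,\dots,2d+6$. All other vertices have degree at most 4.

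Drawing the layers on concentric circles shows that $G$ is planar. To bound the treewidth, regard the links as edges. Two consecutive layers are then joined by a perfect matching or by one cycle. We pass from the bag of one layer to that of the next by adding the new vertices in cyclic order, dropping each old vertex once its neighbors in the new layer are present. The bags have at most $d+3$ vertices. Subdividing edges and adding pendant vertices keeps the treewidth at most $d+2=k$.

**The Graph $H$.** Take the terminals, pendant vertices, and connectors of $G$. For each $h$, join $x_{0,h}$ to $y_{m,h}$ by a new path, called *strand $h$*. Its length is $3m+1$ for $h=0$, and $4m+2+\sigma_h$ otherwise. The strands and connectors form a single path, the *spine*. Each terminal has the same degree in $H$ as in $G$.

**Correctness.** An embedding of $H$ into $G$ fixes every terminal, as one sees by considering the terminals in order of decreasing degree. The strands thus become $d+1$ disjoint paths from the first layer to the last. Each of them meets every layer, and so meets it exactly once. Hence each strand consists of $3m+1$ links, one between any two consecutive layers. Strand 0 has length $3m+1$, so all its links have length 1. It is therefore at position 0 in all layers $x_j$ and $y_j$.

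The links between $y_{j-1}$ and $u_j$ form a cycle, which has exactly two perfect matchings. So either all strands keep their positions there, or all advance by one. Likewise, between $u_j$ and $x_j$ either all keep their positions or all go back by one. Since strand 0 returns to position 0, the two moves cancel.

Let $I$ be the set of those $j$ at which the strands advance. For $h\ge1$, the image of strand $h$ has length $4m+2+\sum_{j\in I}g_{j,h}$, so (2) holds. Conversely, a solution of (2) gives an embedding by the same routing.

**Running Time.** We mine $DB=\{G,H\}$ with threshold 2. Every frequent pattern is a subgraph of $H$, and $H\le G$ exactly if some listed pattern has as many edges as $H$.

Both graphs have size $O(mB)$, so $\ell=O(mB)$. A nonempty connected subgraph of $H$ is determined up to isomorphism by a subpath of the spine and the numbers of pendant vertices kept at the terminals. Hence $s_1(H)=O((mB)^2)$ and $N=O((mB)^{2c})$. Over all $\sigma$, we solve SUBSET SUM in time $T^{(a+2cb)/d}m^{O(1)}$, up to factors polylogarithmic in $T$. Thus $(a+2cb)/d\ge\gamma$. □

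For $a=0$, the theorem shows that under SETH the exponent in Corollary 1 cannot be smaller than $(k-2)/(2c)$. Under ETH, it excludes time $f(k)(n+N)^{O(1)}$ for every function $f$ and every fixed finite $c$. The whole trade-off is matched as well: for $0\le a\le k$, Theorem 3 gives time $k^{O(k)}\ell^a(n+N)^{(k-a)/(2c)+O(1)}$.

Finally we turn to the factor $k^{O(k)}$. Esmer and Marx [8, Theorem 3] proved that, under ETH, one cannot decide in time $2^{o(w\log w)}n^{O(1)}$ whether the vertices of a graph of treewidth $w$ can be covered by disjoint 4-cycles.

**Theorem 5.** *Under ETH, there is no $c\in\{1,2,\dots,\infty\}$ for which $c$-FSM can be solved in time $k^{o(k)}(n+N)^{O(1)}$, even if decompositions of width at most $k$ are given and $\ell\le9$.*

*Proof.* Let $G_0$ be an unlabeled graph with $4m$ vertices and treewidth $w$. Let $G$ be $G_0$ with an additional vertex that has a new label and is adjacent to all others. Let $H$ consist of $m$ disjoint 4-cycles and a vertex with the new label, adjacent to one vertex of each cycle. Then $H\le G$ if and only if $G_0$ can be covered by disjoint 4-cycles. Decompositions of width $O(w)$ are found by [14].

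The graph $H$ is connected and has $\ell(H)\le9$. Each of its subgraphs is described by the presence of the special vertex and a multiset of at most $m$ pieces, out of constantly many kinds. So mining $\{G,H\}$ with threshold 2 has $N=m^{O(1)}$, and it decides whether $H\le G$. □

## 6 Concluding Remarks

Under SETH, Theorems 3 and 4 fix the degree of frequent subgraph mining in graphs of treewidth $k$ at $k/(2c)+O(1)$. Horváth and Ramon showed that mining can be efficient although matching is NP-hard. Our results explain what part of the hardness remains. The exponent grows with $k$ only if long paths are frequent and the pattern language forbids cutting them into many pieces. Removing either condition makes the problem fixed-parameter tractable.

We have not optimized the additive constant, and we claim no improvement over [12] for the very small treewidths typical of molecular graphs. Finding the exact exponent of FCSM for $k=2$ or $k=3$ remains open.

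Our fixed-parameter bound is incremental, which leaves a further question. Can the frequent patterns with an unrestricted number of components be listed with *delay* $f(k)\,n^{O(1)}$?

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms* 18(1) (2022)
2. Babai, L.: Graph isomorphism in quasipolynomial time. In: *Proc. STOC*, pp. 684–697 (2016)
3. Balogh, J., Bollobás, B., Saks, M., Sós, V.T.: The unlabelled speed of a hereditary graph property. *Journal of Combinatorial Theory, Series B* 99(1), 9–19 (2009)
4. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25(6), 1305–1317 (1996)
5. Bodlaender, H.L., Nederlof, J., van der Zanden, T.C.: Subexponential time algorithms for embedding H-minor free graphs. In: *Proc. ICALP* (2016)
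6. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: *Parameterized Algorithms*. Springer (2015)
7. Eppstein, D.: Subgraph isomorphism in planar graphs and related problems. *Journal of Graph Algorithms and Applications* 3(3), 1–27 (1999)
8. Esmer, B.C., Marx, D.: Generalized graph packing problems parameterized by treewidth. arXiv:2509.06091 (2025)
9. Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16, 109–114 (1965)
10. Hajiaghayi, M.T., Nishimura, N.: Subgraph isomorphism, log-bounded fragmentation, and graphs of (locally) bounded treewidth. *Journal of Computer and System Sciences* 73(5), 755–768 (2007)
11. Horváth, T., Bringmann, B., De Raedt, L.: Frequent hypergraph mining. In: *ILP 2006*. LNCS, vol. 4455, pp. 244–259. Springer (2007)
12. Horváth, T., Ramon, J.: Efficient frequent connected subgraph mining in graphs of bounded treewidth. In: *Proc. ECML PKDD* (2008). Journal version in *Theoretical Computer Science* 411 (2010)
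13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 512–530 (2001)
14. Korhonen, T.: A single-exponential time 2-approximation algorithm for treewidth. In: *Proc. FOCS*, pp. 184–192 (2021)
15. Marx, D., Pilipczuk, M.: Everything you always wanted to know about the parameterized complexity of Subgraph Isomorphism (but were afraid to ask). In: *Proc. STACS* (2014)
16. Matoušek, J., Thomas, R.: On the complexity of finding iso- and other morphisms for partial k-trees. *Discrete Mathematics* 108, 343–364 (1992)
17. Morse, M., Hedlund, G.A.: Symbolic dynamics. *American Journal of Mathematics* 60(4), 815–866 (1938)
18. Nederlof, J.: Detecting and counting small patterns in planar graphs in subexponential parameterized time. In: *Proc. STOC* (2020)
19. Robertson, N., Seymour, P.D.: Graph minors. III. Planar tree-width. *Journal of Combinatorial Theory, Series B* 36(1), 49–64 (1984)
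20. Welke, P.: Efficient frequent subgraph mining in transactional databases. In: *Proc. IEEE DSAA* (2020)
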